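# THE COST OF DERIVATIVE-FREE OPTIMIZATION WITH CONTROLLABLE RELATIVE ERROR: TIGHT BOUNDS UNDER A TWO-SIDED GROWTH CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study minimization in $n$ variables from function values whose relative error tolerance $\eta$ is chosen, and paid for, at each call. The objective is positive, has a Lipschitz logarithm, and satisfies a two-sided bound on its growth along rays from a solution. It may be nonsmooth and nonconvex, and any norm of an affine residual (plus a positive constant) is an example. We give a randomized method that reaches a target level with $\tilde O(n^2)$ evaluations, of which only $\tilde O(n^3\eta^2)$ have tolerance $\eta$ or smaller. Conversely, suppose that errors may depend on earlier calls and that the number and precision of the evaluations are polynomially bounded. Then every method needs $\Omega(n^2/\log n)$ evaluations with tolerance $O(\sqrt{\log n/n})$, even for linear least squares. In this setting, if a call costs $\eta^{-\gamma}$ with $0\le\gamma\le2$, the optimal cost of a constant-factor solution is $n^{2+\gamma/2}$ up to logarithmic factors. With a single relative tolerance it is $n^{2+\gamma}$.

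**Key words.** Derivative-Free Optimization, Variable Accuracy, Weighted Regression, Oracle Complexity.

**AMS subject classifications.** 90C56, 90C60, 65K05, 68Q17

## 1. Introduction.

The accuracy of a simulation can often be bought, with a finer mesh, more solver iterations, or a larger sample. Billups, Larson, and Graf [2] set out to exploit this freedom in derivative-free optimization. They fit models to values of unequal accuracy by weighted regression, and their method did comparatively well on nonsmooth problems and on problems with deterministic relative noise. Their convergence theory, however, imposes the same error bound on every sample point, and their weights are heuristic. This leaves open how much can be saved by mixing accuracies, and how they should be mixed.

We answer this question, up to logarithmic factors, for relative errors and for the class of objectives in Assumption 2.2. The class is defined by two-sided growth along rays from a solution, a condition that goes back to Shor [14]. It contains norms of affine residuals, and norms of nonlinear residuals that satisfy the tangential cone condition. It does not contain all convex functions.

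A method must occasionally resolve relative differences of order $1/n$, but it can do nearly all of its work at accuracy $1/\sqrt n$. Our method makes about $n^2$ evaluations at tolerance $1/\sqrt n$, and a quarter as many each time the tolerance is halved, ending with about $n$ evaluations at tolerance $1/n$ (Theorem 2.4). Conditioning enters only through logarithms. We also show that about $n^2$ evaluations at tolerance $1/\sqrt n$ are necessary, even if polynomially many coarser evaluations are free (Theorem 2.5). This lower bound allows history-dependent errors and assumes polynomially bounded precision. In that setting, one allocation is optimal for every cost that grows no faster than $\eta^{-2}$ (Corollary 2.6). At the Monte Carlo rate $\eta^{-2}$, mixing accuracies lowers the optimal cost from $n^4$ to $n^3$.

Several lines of work precede ours. Accuracy schedules have been optimized for first-order methods by Van Dessel and Glineur [17] and for zeroth-order methods by Suvorikova et al. [16]. Paing and Jacot [11] use randomized multilevel estimators [3, 13] to lower the cost of convex optimization with tunable gradient oracles. We use the same kind of estimator, but our concern is function values and the dependence on dimension.

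For convex functions, $\tilde O(n^2)$ evaluations suffice when the error is a sufficiently small inverse polynomial [8]. Belloni et al. [1] tolerate absolute error $\epsilon/n$ using $\tilde O(n^{4.5})$ evaluations. Limits on the tolerable error appear in [9, 15], and a near-quadratic lower bound for deterministic methods with exact values appears in [6]. Lee and Valiant [7] minimize star-convex functions in polynomial time. From them we take the idea of an ellipsoid method driven by a smoothed logarithm and nested Gaussian samples. Two-sided growth lets us cut with slabs, which can be estimated much more cheaply than general cutting planes.

The paper is organized as follows. In §2 we define the problem and state the results. The models are constructed in §3, and §4 shows what they reveal about the solution. The algorithm is analyzed in §5, the lower bounds are proved in §6, and §7 concludes.

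**Notation.** $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, $B(x;r)$ is the closed ball, $e^j$ is the $j$th coordinate vector, and $P_S$ is the orthogonal projector onto $S$. The letter $z$ denotes a standard Gaussian vector in $\mathbb R^n$, and $n\ge2$. The symbols $\tilde O$, $\tilde\Omega$, $\tilde\Theta$ hide powers of the parameters $\kappa$ and $\log(n\kappa\Lambda R/\alpha)$ introduced below. Arithmetic is exact and only evaluations are charged.

## 2. Background.

DEFINITION 2.1. *An* oracle *for $f>0$ answers a request $(x,\eta)$, where $\eta\in(0,1]$ is the* tolerance, *with a number $\bar f>0$ such that*
$$|\log \bar f-\log f(x)|\le\eta .$$
*The error may depend on $f$ and on everything that has happened so far, but not on future random choices of the method.*

This includes the deterministic relative noise of the Moré–Wild benchmarks [10] used in [2]. It also includes the history-dependent error of a warm-started solver. No error is assumed to have mean zero.

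ASSUMPTION 2.2. *Let $\kappa\ge1$ and $\Lambda R\ge1$. The function $\varphi=\log f$ is $\Lambda$-Lipschitz on $\mathbb R^n$. There are a point $x^*\in B(0;R)$ and a level $f_\circ>0$ such that, for almost every $x$,*
$$|\nabla\varphi(x)^T(x-x^*)|\le\kappa,\qquad\text{and}\qquad \nabla\varphi(x)^T(x-x^*)\ge1/\kappa\quad\text{if } f(x)>f_\circ . \tag{2.1}$$

We denote this class by $\mathcal F(\kappa,\Lambda,R)$. A method knows $\kappa,\Lambda,R$, but not $x^*$ or $f_\circ$. Condition (2.1) is invariant under affine changes of variable and places no restriction on derivatives transverse to the rays.

EXAMPLE 2.3. Let $u(x)=|r(x)|$, where $|\cdot|$ is any norm and $r$ is a $C^1$ Lipschitz map. Let $x^*$ minimize $u$, and put $u^*=u(x^*)$ and $f=u+\epsilon$ with $\epsilon>0$. Then $\Lambda=\mathrm{Lip}(r)/\epsilon$ is a Lipschitz constant for $\log f$, and a relative error in $u$ causes no larger relative error in $f$. Suppose that the tangential cone condition [4] holds at $x^*$ for some $\tau<1$:
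$$|r(x)-r(x^*)-r'(x)(x-x^*)|\le\tau\,|r(x)-r(x^*)| .$$
Where $u$ is differentiable, $\nabla u=r'(x)^T\xi$ for a vector $\xi$ of dual norm at most one with $\xi^Tr(x)=u(x)$. Hence
$$(1-\tau)u-(1+\tau)u^*\le\nabla u^T(x-x^*)\le(1+\tau)(u+u^*).$$
So (2.1) holds with $\kappa=4/(1-\tau)$ and $f_\circ=\kappa(u^*+\epsilon)+\epsilon$. If $r$ is affine, then $\tau=0$, and for any $t\in(0,1]$ we may instead take $\kappa=2/t$ and $f_\circ=(1+t)\min f$. The least squares and $\ell_1$ objectives of [2] have this form, up to a square root, whenever their residuals meet these conditions.

### 2.1. Main results.

THEOREM 2.4. *Let $f\in\mathcal F(\kappa,\Lambda,R)$ and $\alpha\in(0,1)$, and put*
$$L=C_0\log(n\kappa\Lambda R/\alpha),\qquad \delta=\frac1{16\kappa\sqrt n},$$
*where $C_0$ is a sufficiently large absolute constant. For every oracle, Algorithm MixedEllipsoid returns, with probability at least $1-\alpha$, a point $x$ with $f(x)\le(1+2\delta)f_\circ$.*

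*It uses only the tolerances $\eta_i=2^{-i}\delta$, $0\le i\le I$, where $\eta_I=\Omega(1/(\kappa^3Ln))$. The expected number of evaluations with tolerance $\eta_i$ is*
$$O(\kappa^8L^9\,n^2\,4^{-i})=\tilde O(n^3\eta_i^2).$$

THEOREM 2.5. *Fix $p\ge1$. There are constants $c_p,C_p>0$ such that the following holds for large $n$. Consider a randomized method that makes at most $n^p$ evaluations, all with tolerance at least $n^{-p}$. Suppose that either*

*(a) it makes at most $c_pn^2/\log n$ evaluations with tolerance below $C_p\sqrt{\log n/n}$, or*

*(b) it makes no evaluation with tolerance below $C_p\log n/n$.*

*Then there are a linear least squares objective $f\in\mathcal F(2,n^{p+2},1)$, with $f_\circ=\frac43\min f$, and an oracle for $f$, such that the output satisfies $f(x)\le3\min f$ with probability only $O(1/n)$.*

Call $c:(0,1]\to[1,\infty)$ a *cost function* if $c(1)=1$, $c(\eta)$ is nonincreasing, and $\eta^2c(\eta)$ is nondecreasing. Examples are $1+\log(1/\eta)$ and $\eta^{-\gamma}$ for $0\le\gamma\le2$.

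COROLLARY 2.6. *Fix $\kappa\ge2$, $p\ge4$, and a cost function $c$. Consider methods that use tolerances at least $n^{-p}$ and that find $x$ with $f(x)\le2f_\circ$ with probability at least $2/3$, for every $f\in\mathcal F(\kappa,n^{p+2},1)$ and every oracle. The least total budget that such a method needs is*
$$\tilde\Theta\big(n^2\,c(n^{-1/2})\big).$$
*Among methods that use one fixed tolerance, it is $\tilde\Theta\big(n^2\,c(n^{-1})\big)$. Both statements remain true if the class is restricted to its linear least squares members.*

A fixed relative tolerance already tightens the absolute tolerance as $f$ decreases. The saving in Corollary 2.6 comes from mixing accuracies within each model.

## 3. Model Construction.

With $L$ and $\delta$ as in Theorem 2.4, define
$$J=\Big\lceil\log_2\frac{100\Lambda^2R^2}{\delta^2}\Big\rceil,\qquad \nu=\frac1{\sqrt{5000(J+1)}},\qquad \rho=\frac{250\kappa^2n\sqrt L}{\nu},\qquad \omega=\frac n{2\rho},$$
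$$I=\Big\lceil\log_2\frac{4\sqrt n}{\omega}\Big\rceil,\qquad N=\Big\lceil\frac{300\,n(I+1)L}{\omega^2}\Big\rceil .$$
Note that $\omega\le\nu/4$, $\eta_I\le\omega\delta/(4\sqrt n)$, and $2^I\le8\sqrt n/\omega$.

The algorithm maintains an ellipsoid $\{x+Ay:\|y\|\le\rho\}$ and a reference value $\mu$. Let $[t]$ denote the point of the interval $[-\delta,\delta]$ nearest to $t$, and put
$$\varphi_A(\zeta)=\varphi(x+A\zeta),\qquad \psi(\zeta)=[\varphi_A(\zeta)-\mu].$$
Our models are linear fits to $\psi$ on Gaussian samples. For a center $w$ and a scale $s\in(0,1]$, the least squares slope of $z\mapsto\psi(w+sz)$ is
$$g(w,s)=\mathbb E\,[\psi(w+sz)\,z].$$
By Bessel's inequality, $\|g(w,s)\|\le\delta$. We estimate this slope as follows.

**Algorithm Slope$(w,s)$.** Repeat Steps 1–3 for $k=1,\dots,N$.

**Step 1 (sample):** Draw $z_k$, and set $x_k=x+A(w+sz_k)$ and $i=0$.

**Step 2 (refine):** Obtain $\bar f$ at $x_k$ with tolerance $\eta_i$, and set $\bar\psi_i=[\log\bar f-\mu]$. If $i<I$, toss a fresh coin, and with probability $1/4$ increase $i$ by one and repeat this step.

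**Step 3 (weight):** With $T$ the last level reached, set
$$Y_k=\bar\psi_0+\sum_{i=1}^T4^i(\bar\psi_i-\bar\psi_{i-1}).$$

**Return** $\hat g=\frac1N\sum_kY_kz_k$.

The weight $4^i=(\delta/\eta_i)^2$ has the inverse-square form suggested in [2, §6.1]. Here it is applied to a correction at a randomly chosen point, as in [13]. The oracle must answer before it knows whether the point will be refined, and this makes the estimate safe against arbitrary errors.

LEMMA 3.1. *Let $u$ be a unit vector determined before Slope is called. Conditionally on the past,*
$$|u^T(\hat g-g(w,s))|\le\omega\delta/\sqrt n$$
*with probability at least $1-2e^{-L}$. The expected number of evaluations with tolerance $\eta_i$ is $N4^{-i}$.*

*Proof.* Condition on everything before sample $k$. The level $T$ is independent of $z_k$, and $\Pr(T\ge i)=4^{-i}$. This gives the count.

Let $\psi_k=\psi(w+sz_k)$. Put $E_i=\bar\psi_i-\psi_k$ for $i\le T$, and $E_i=0$ otherwise. Clipping is nonexpansive, so $|E_i|\le\eta_i$. Rearranging gives
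$$Y_k=\psi_k+\sum_{i=0}^{I-1}4^iE_i\big(\mathbf 1_{T\ge i}-4\cdot\mathbf 1_{T\ge i+1}\big)+4^IE_I\mathbf 1_{T=I}.$$
The coin deciding whether $T\ge i+1$ is tossed after $z_k$ and $E_i$ are fixed. Each term of the sum therefore has mean zero given $z_k$. The last term has mean at most $\eta_I$ in absolute value given $z_k$. Thus $X_k=Y_k\,u^Tz_k$ satisfies
$$|\mathbb EX_k-u^Tg(w,s)|\le\eta_I\le\omega\delta/(4\sqrt n).$$

Next, $|Y_k|\le\delta+\sum_{i=1}^T4^i\cdot3\eta_i\le6\delta\,2^T$. For integers $q\ge2$ we have $\mathbb E2^{qT}\le(I+1)2^{I(q-2)}$ and $\mathbb E|u^Tz_k|^q\le q!/2$. Hence
$$\mathbb E|X_k|^q\le\tfrac12q!\,V\beta^{q-2},\qquad V=36\delta^2(I+1),\qquad\beta=6\delta\,2^I .$$
Expanding the exponential gives
$$\mathbb Ee^{t(X_k-\mathbb EX_k)}\le\exp\frac{t^2V}{2(1-\beta|t|)}\qquad(|t|<1/\beta).$$
These conditional bounds multiply over $k$. By the Chernoff argument for Bernstein's inequality, with probability at least $1-2e^{-L}$ the average of the $X_k$ differs from the average of their conditional means by at most
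$$\sqrt{2VL/N}+\beta L/N\le(0.49+0.16)\,\omega\delta/\sqrt n .$$
Adding the bias proves the lemma. ∎

## 4. Error analysis and the geometry of the cuts.

The volume argument in §5 needs a set of targets with nonempty interior. Let $r_0=1/(2\kappa\Lambda)$ and
$$X=\{x^*\pm r_0e^j:1\le j\le n\}\subset B(0;2R).$$
Fix $x'\in X$ and write $y=A^{-1}(x'-x)$. Since $\|\nabla\varphi\|\le\Lambda$, condition (2.1) gives, almost everywhere,
$$|\nabla\varphi_A(\zeta)^T(\zeta-y)|\le2\kappa,\qquad \nabla\varphi_A(\zeta)^T(\zeta-y)\ge\frac1{2\kappa}\quad\text{if }\varphi_A(\zeta)>\log f_\circ. \tag{4.1}$$
Call $\varphi_A$ *flat* if $\Pr(|\varphi_A(z)-\mu|<\delta)\ge1/2$.

The first lemma shows that every slope confines $y$ to a slab, and that a flat function gives a deep cut.

LEMMA 4.1. *For all $w$ and all $s\in(0,1]$,*
$$|g(w,s)^Ty|\le\delta\|w\|+3\kappa. \tag{4.2}$$
*If $\varphi_A$ is flat and $\mu\ge\log f_\circ+\delta$, then*
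$$g(0,1)^Ty\le-\frac1{7\kappa}. \tag{4.3}$$

*Proof.* The function $\psi$ is Lipschitz, so Gaussian integration by parts gives
$$\mathbb E\big[\nabla\psi(w+sz)^T(w+sz-y)\big]=\frac1s\,g(w,s)^T(w-y)+D, \tag{4.4}$$
where $D=\mathbb E[\psi(w+sz)(\|z\|^2-n)]$. By the Cauchy–Schwarz inequality,
$$|D|\le\delta\sqrt{2n}<0.09/\kappa .$$
Almost everywhere, $\nabla\psi$ equals $\nabla\varphi_A$ on the set $\{|\varphi_A-\mu|<\delta\}$ and vanishes off it. By (4.1), the left side of (4.4) is at most $2\kappa$ in absolute value. Together with $\|g\|\le\delta$, this gives (4.2).

Under the additional hypotheses, $\varphi_A>\log f_\circ$ on that set. For $w=0$ and $s=1$, the left side of (4.4) is then at least $1/(4\kappa)$. Since $1/4-0.09>1/7$, (4.3) follows. ∎

A slab is useful only if the slope is not too small. If $\varphi_A$ is not flat, a large slope can be found at some smaller scale. Call $\mu$ *central* if
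$$\Pr(\varphi_A(z)\le\mu+\delta/2)\ge\tfrac13\qquad\text{and}\qquad\Pr(\varphi_A(z)\ge\mu-\delta/2)\ge\tfrac13 .$$
A *random pair* $(w,s)$ is drawn by choosing $j$ uniformly from $\{0,\dots,J\}$, setting $s=2^{-j/2}$, and drawing $w$ from the centered Gaussian distribution with variance $1-s^2$ in each coordinate.

LEMMA 4.2. *Suppose that $\|A\|\le R$, that $\mu$ is central, and that $\varphi_A$ is not flat. Then a random pair satisfies $\|g(w,s)\|\ge2\nu\delta$ with probability at least $5\nu^2$.*

*Proof.* One of the values $\pm\delta$ is taken by $\psi(z)$ with probability at least $1/4$. By symmetry, suppose it is $\delta$. Centrality gives $\psi(z)\le\delta/2$ with probability at least $1/3$. Comparing two independent copies yields
$$\operatorname{Var}\psi(z)\ge\tfrac14\cdot\tfrac13\cdot(\delta/2)^2=\delta^2/48 .$$

Let $W_k$ be the squared $L^2$ norm of the degree-$k$ part of the Hermite expansion of $\psi$. Then
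$$\sum_{k\ge1}W_k=\operatorname{Var}\psi(z),\qquad\sum_{k\ge1}kW_k=\mathbb E\|\nabla\psi(z)\|^2\le\Lambda^2R^2 .$$
By the choice of $J$, the degrees above $2^J$ contribute at most $\delta^2/100$ to the first sum. Hence $\sum_{k=1}^{2^J}W_k\ge\delta^2/100$.

We have $g(w,s)=s\,\mathbb E\nabla\psi(w+sz)$. As a function of $w/\sqrt{1-s^2}$, this is $s$ times the image of $\nabla\psi$ under the Ornstein–Uhlenbeck operator with correlation $\sqrt{1-s^2}$. That operator multiplies the part of degree $k-1$ by $(1-s^2)^{(k-1)/2}$. Therefore
$$\mathbb E_w\|g(w,s)\|^2=\sum_{k\ge1}ks^2(1-s^2)^{k-1}W_k ,$$
and this formula also holds for $s=1$.

For $k\le2^J$, the choice $j=\lceil\log_2k\rceil$ gives $1/(2k)\le s^2\le1/k$, so the coefficient of $W_k$ is at least $1/(2e)$. Averaging over $j$,
$$\mathbb E\|g(w,s)\|^2\ge\frac{\delta^2}{200e(J+1)}\ge9\nu^2\delta^2 .$$
Since $\|g\|\le\delta$, the probability in question is at least $9\nu^2-4\nu^2$. ∎

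## 5. The Algorithm.

Put
$$Q=\lceil L/\nu^2\rceil,\qquad K=\Big\lfloor\frac{4\rho^2}n\log\big(4\kappa\Lambda R\sqrt n\big)\Big\rfloor+1 .$$

**Algorithm MixedEllipsoid.**

**Step 0 (initialization):** Set $x=0$, and let $A$ be $2R/\rho$ times the identity. Perform $K$ iterations, each starting at Step 1.

**Step 1 (safeguard):** Replace $x$ by its projection onto $B(0;2R)$ in the norm $\|A^{-1}\cdot\|$. If $\|A\|\ge8R\sqrt n/\rho$, let $v$ be a unit vector with $\|Av\|=\|A\|$ and go to Step 5.

**Step 2 (reference value):** Evaluate $f$ with tolerance $\eta_1=\delta/2$ at $2\lceil L\rceil+1$ independent points $x+Az$. Let $\mu$ be the median of the logarithms of the answers. Record $\mu$ and a point at which it was returned.

**Step 3 (search for a slope):** Draw $Q$ independent random pairs and call Slope on each. If some result has $\|\hat g\|\ge\nu\delta$, set $v=\hat g/\|\hat g\|$ and go to Step 5.

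**Step 4 (descent):** Let $\hat g=\text{Slope}(0,1)$. Set
$$x\leftarrow x-\frac{A\hat g}{40\kappa\delta^2},\qquad\text{then}\qquad A\leftarrow\sqrt{1-\frac n{2\rho^2}}\;A ,$$
and end the iteration.

**Step 5 (slab):** Set
$$A\leftarrow\sqrt{1+\frac3{4n}}\;A\Big(\mathrm{Id}-\frac12vv^T\Big),$$
and end the iteration.

**Output:** The recorded point with the smallest $\mu$, or $0$ if there is none.

LEMMA 5.1. *Each iteration multiplies $|\det A|$ by at most $\exp(-n^2/(4\rho^2))$. A target with $\|y\|\le\rho$ remains in the ellipsoid*

* *in Step 5, if $|v^Ty|\le\rho/(2\sqrt n)$;*
* *in Step 4, if $\|\hat g\|\le2\delta$ and $\hat g^Ty\le-1/(10\kappa)$.*

*Proof.* Step 5 multiplies the determinant by at most $\frac12e^{3/8}<\frac34$, which is smaller than the stated factor. The inverse of $\mathrm{Id}-\frac12vv^T$ is $\mathrm{Id}+vv^T$, and
$$\|y+vv^Ty\|^2=\|y\|^2+3(v^Ty)^2\le\rho^2\Big(1+\frac3{4n}\Big).$$

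Step 4 multiplies the determinant by $(1-n/(2\rho^2))^{n/2}$. Moreover,
$$\Big\|y+\frac{\hat g}{40\kappa\delta^2}\Big\|^2\le\rho^2-\frac1{200\kappa^2\delta^2}+\frac1{400\kappa^2\delta^2}\le\rho^2-\frac n2 .\qquad∎$$

*Proof of Theorem 2.4.* We have $J,I=O(L)$ and $1/\omega=O(\kappa^2L)$. Thus
$$N=O(\kappa^4nL^4),\qquad K=O(\kappa^4nL^3),\qquad Q=O(L^2).$$
There are at most $K(Q+1)$ calls to Slope, so Lemma 3.1 gives the stated counts. These also absorb the evaluations in Step 2. Further, $\eta_I\ge\omega\delta/(8\sqrt n)=\Omega(1/(\kappa^3Ln))$.

Consider the following events in an iteration that reaches Step 2. In such an iteration $\|A\|\le R$.

1. *The value $\mu$ is central.* It is within $\delta/2$ of the median of the exact sample values. By Hoeffding's inequality, this event fails with probability at most $2e^{-L/9}$.
2. *Every random pair has $\|w\|\le3\sqrt{nL}$.* By Gaussian concentration, this fails with probability at most $e^{-L}$ per pair.
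3. *Every call to Slope satisfies*
$$\|\hat g-g\|\le\omega\delta,\qquad|(\hat g-g)^Ty|\le\omega\delta\|y\|/\sqrt n\quad\text{for all targets}. \tag{5.1}$$
Apply Lemma 3.1 to the $n$ coordinate vectors and the $2n$ target directions. The failure probability is at most $6ne^{-L}$ per call.
4. *If $\mu$ is central and $\varphi_A$ is not flat, then one of the $Q$ pairs has $\|g\|\ge2\nu\delta$.* By Lemma 4.2, this fails with probability at most $e^{-5L}$.

Since $nKQ$ is polynomial in $n,\kappa,L$, all these events hold in all iterations with probability at least $1-\alpha$ when $C_0$ is large. Assume that they do.

Suppose, for a contradiction, that every recorded $\mu$ is at least $\log f_\circ+\delta$. We show by induction that $X$ stays in the ellipsoid. This holds initially. The projection in Step 1 does not increase $\|y\|$, because $X\subset B(0;2R)$. Three cases remain.

*Step 5 is reached from Step 1.* Then $v$ is a leading right singular vector of $A$, so
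$$|v^Ty|\le\|x'-x\|/\|A\|\le4R/\|A\|\le\rho/(2\sqrt n).$$

*Step 5 is reached from Step 3.* We have $3\kappa=48\kappa^2\sqrt n\,\delta$. By (4.2), (5.1), and the definition of $\rho$,
$$|\hat g^Ty|\le51\kappa^2\sqrt{nL}\,\delta+\frac{\omega\delta\rho}{\sqrt n}\le\frac{\nu\delta\rho}{4\sqrt n}+\frac{\nu\delta\rho}{4\sqrt n}\le\|\hat g\|\,\frac\rho{2\sqrt n}.$$

*Step 4 is reached.* Then all $Q$ pairs had $\|g\|<\nu\delta+\omega\delta<2\nu\delta$, so $\varphi_A$ is flat. By (4.3) and (5.1), we have $\|\hat g\|\le2\delta$ and
$$\hat g^Ty\le-\frac1{7\kappa}+\frac{\omega\delta\rho}{\sqrt n}=-\frac1{7\kappa}+\frac1{32\kappa}\le-\frac1{10\kappa}.$$

In each case Lemma 5.1 completes the induction. The final ellipsoid therefore contains the convex hull of $X$, and hence a ball of radius $r_0/\sqrt n$. But its volume is at most that of a ball of radius
$$2R\exp\big(-Kn/(4\rho^2)\big)<r_0/\sqrt n .$$
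This is a contradiction.

Some recorded $\mu$ is therefore less than $\log f_\circ+\delta$. The output satisfies $f(x)\le e^{3\delta/2}f_\circ\le(1+2\delta)f_\circ$. ∎

## 6. Lower Bounds.

We use the linear least squares objectives
$$f(x)=\lambda^2\|Gx\|^2+\|x-\theta\|^2+\tfrac1{10},\qquad\|\theta\|=1. \tag{6.1}$$
The minimizer $x^*=(\mathrm{Id}+\lambda^2G^TG)^{-1}\theta$ lies in $B(0;1)$. With $f^*=\min f$,
$$\nabla\varphi(x)^T(x-x^*)=2\big(1-f^*/f(x)\big),\qquad\|\nabla\varphi\|^2\le10\,(1+\lambda^2\|G\|^2).$$
Thus $f\in\mathcal F(2,n^{p+2},1)$ with $f_\circ=\frac43f^*$, provided that $\lambda\|G\|\le300n^{p+1}$ and $n$ is large.

Throughout, $\theta$ is uniform on the unit sphere. We may assume that the method respects its limits whatever answers it receives, since it can be stopped otherwise. We treat its output as one more request, with tolerance $1$. Note that $|\bar f-f|\le\eta f/2$ implies $|\log(\bar f/f)|\le\eta$.

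### 6.1. Many evaluations at tolerance $1/\sqrt n$.

Let $m=\lfloor n/10\rfloor$ and $\lambda=300n^p$. Let $G$ be an $m\times n$ matrix, independent of $\theta$, with independent centered Gaussian entries of variance $1/m$. Since $\mathbb E\|G\|_F^2=n$, we have $\|G\|\le n$ with probability at least $1-1/n$.

The term $\lambda^2\|Gx\|^2$ hides $\theta$ except near the kernel of $G$. A related use of a narrow tube appears in Rajaraman's lower bound for bandit convex optimization [12]. Our oracle answers from a running prediction, which it corrects only when necessary, in the manner of Hardt and Rothblum [5]. We count the corrections with a Gaussian likelihood ratio.

Let $\mathcal V$ be the geometric progression with first term $\lambda^{-3}$ and ratio $\exp(n^{-p}/8)$, ending at its first term that is at least $n^2$. The oracle keeps a subspace $S$, initially $\{0\}$, and a positive definite matrix $\Sigma$, initially the identity.

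**Algorithm Answer$(x,\eta)$.** Steps 1 and 2 are skipped if $x=0$.

**Step 1 (hit):** If $x\notin S$ and $\|Gx\|\le e^{-1}\operatorname{dist}(x,S)$, replace $S$ by the span of $S$ and $x$.

**Step 2 (correction):** Let $a=\|Gx\|^2/\|x\|^2$ and $\sigma=x^T\Sigma x/\|x\|^2$. Suppose that some $v\in\mathcal V$ between $\sigma$ and $a$ has $|\log(v/\sigma)|\ge\eta/8$. Take the one nearest to $a$, and set
$$\Sigma\leftarrow\Sigma+\Big(\frac v\sigma-1\Big)\frac{\Sigma xx^T\Sigma}{x^T\Sigma x}.$$
This keeps $\Sigma$ positive definite and changes $\sigma$ to $v$.

**Step 3:** Return $\bar f=\lambda^2x^T\Sigma x+\|x\|^2-2\theta^TP_Sx+\frac{11}{10}$.

LEMMA 6.1. *If $\|G\|\le n$ and $\eta\ge n^{-p}$, then Algorithm Answer meets the requirement of Definition 2.1.*

*Proof.* We first claim that, after Step 2,
$$|\sigma-a|\le\eta a/3+2\lambda^{-3}. \tag{6.2}$$
This is clear if $|\log(\sigma/a)|\le\eta/4$. Otherwise, consider the numbers between $\sigma$ and $a$ at logarithmic distance at least $\eta/8$ from $\sigma$. They form an interval with endpoint $a$ and logarithmic length greater than the spacing of $\mathcal V$. After Step 2 this interval contains no element of $\mathcal V$. Since $a\le n^2$, it lies below $\lambda^{-3}$. Hence $a$ and $\sigma$ are both at most $2\lambda^{-3}$, which proves (6.2).

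After Step 1 we have $\operatorname{dist}(x,S)\le e\|Gx\|$. Also $\|x\|^2\le20f(x)$ and $\lambda\|Gx\|\le\sqrt{10}\,f(x)/2$. Therefore
$$|\bar f-f(x)|\le\frac\eta3\lambda^2\|Gx\|^2+\frac{2\|x\|^2}\lambda+2\operatorname{dist}(x,S)\le\Big(\frac\eta3+\frac{49}\lambda\Big)f(x)\le\frac\eta2f(x).\qquad∎$$

Put $b=(2p+1)\log n$ and $\eta_\#=\sqrt{3200b/m}$. Call a request *fine* if $\eta<\eta_\#$ and *coarse* otherwise. The next lemma is the main step. It shows that each hit costs about $n/\log n$ fine requests, however many coarse requests are made.

LEMMA 6.2. *Suppose that the method makes at most $N_f$ fine requests. Fix $\theta$ and the random seed of the method. For large $n$, with probability at least $1-1/n$ over $G$, the number $d$ of hits satisfies*
$$d\le8b(N_f+1)/m .$$

*Proof.* For a positive definite matrix $M$, define
$$\mathcal L(M)=\frac m2\Big(-\log\det M-\operatorname{tr}\big((M^{-1}-\mathrm{Id})G^TG\big)\Big).$$
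This is the log-likelihood ratio, for the rows of $\sqrt m\,G$, of covariance $M$ against the identity. Hence $\mathbb Ee^{\mathcal L(M)}=1$ for every fixed $M$.

*Corrections increase $\mathcal L$.* A correction multiplies $\det\Sigma$ by $v/\sigma$ and adds $(\sigma/v-1)\,xx^T/(x^T\Sigma x)$ to $\Sigma^{-1}$. It therefore increases $\mathcal L(\Sigma)$ by
$$\frac m2\Big(\log\frac\sigma v+\frac a\sigma-\frac av\Big)\ \ge\ \frac m2\Big(\log\frac\sigma v+\frac v\sigma-1\Big)\ \ge\ \frac{m\eta^2}{400}.$$
The first inequality holds because $v$ lies between $\sigma$ and $a$. The second holds because $|\log(v/\sigma)|\ge\eta/8$ and $\eta\le1$. If $j_c$ corrections occur at coarse requests, the final matrix $\Sigma$ satisfies
$$\mathcal L(\Sigma)\ge8b\,j_c. \tag{6.3}$$

*Hits also give a large likelihood ratio.* Let $x_1,\dots,x_d$ be the hits, and let $S_i$ be the span of the first $i$ of them. Let $U$ have columns $u_i=x_i/\operatorname{dist}(x_i,S_{i-1})$. Gram–Schmidt orthogonalization shows that $\det(U^TU)=1$, so $\det(\mathrm{Id}+e^2UU^T)\ge e^{2d}$. Since $\|Gu_i\|\le e^{-1}$, the matrix $\Sigma'=(\mathrm{Id}+e^2UU^T)^{-1}$ satisfies
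$$\mathcal L(\Sigma')\ge\frac m2(2d-d)=\frac{md}2. \tag{6.4}$$

*Both ratios are limited by the length of a record.* The *record* of a run lists its hits and corrections in order. Each entry gives the index of the request and either the word "hit" or the value $v$. For large $n$, there are at most $(n^p+1)(|\mathcal V|+1)\le e^b$ possible entries.

With $\theta$ and the seed fixed, the record determines every request and every answer, by induction and without reference to $G$. In particular it determines $\Sigma$ and $\Sigma'$. Apply Markov's inequality to these two matrices for each of the at most $e^{bj}$ records of length $j$. Except with probability
$$2\sum_{j\ge0}e^{bj}e^{-2b(j+1)}\le\frac1n,$$
the actual record, of length $j$, satisfies
$$\mathcal L(\Sigma)\le2b(j+1),\qquad\mathcal L(\Sigma')\le2b(j+1).$$

By (6.3) and (6.4),
$$j_c\le\frac{j+1}4,\qquad d\le\frac{4b(j+1)}m\le\frac{j+1}4 .$$
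Each request causes at most one correction, so $j\le N_f+j_c+d$. Hence $j+1\le2(N_f+1)$, and the lemma follows. ∎

*Proof of Theorem 2.5(a).* Choose the constants so that hypothesis (a) implies $N_f+1\le mn/(800b)$. By Lemma 6.2, the final subspace has $\dim S\le n/100$ with probability at least $1-1/n$.

Now fix $G$ and the seed. The answers depend on $\theta$ only through $P_S\theta$. Each new orthonormal basis vector of $S$ is therefore a function of the inner products of $\theta$ with the earlier ones. If the run produces fewer than $\lfloor n/100\rfloor$ vectors, continue the sequence in the same non-anticipating way. By rotation invariance, the first $\lfloor n/100\rfloor$ inner products have the same joint law as that many fixed coordinates of $\theta$.

The squared norm of $k$ fixed coordinates of $\theta$ has mean $k/n$ and variance at most $1/n$. Chebyshev's inequality shows that, with probability $1-O(1/n)$,
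$$\|P_S\theta\|^2\le\tfrac1{64},\qquad\operatorname{dist}(\theta,\ker G)^2\le0.11 .$$
Evaluating (6.1) at the projection of $\theta$ onto $\ker G$ then gives $f^*\le0.21$.

Suppose that the output satisfies $f(x)\le3f^*\le0.63$. Since the output was treated as a request, $\operatorname{dist}(x,S)\le e\|Gx\|\le3/\lambda\le0.01$. Hence
$$\|x-\theta\|\ge\sqrt{63/64}-0.01>0.9 ,$$
so $f(x)>0.9$, a contradiction.

The success probability is thus $O(1/n)$ on average over $\theta$ and over $G$ with $\|G\|\le n$. It is therefore $O(1/n)$ for some such pair, and Lemma 6.1 shows that the oracle for this pair is valid. ∎

### 6.2. Some evaluation at tolerance $1/n$.

This part uses the standard argument of hiding a random direction, as in [9, 15].

*Proof of Theorem 2.5(b).* In (6.1), take $G=\mathrm{Id}-\theta\theta^T$ and $\lambda=\sqrt n$, so that $f^*=1/10$. The oracle returns
$$f_0(x)=(n+1)\|x\|^2+\tfrac{11}{10}$$
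whenever this is a valid answer, and returns $f(x)$ otherwise.

Let $t^2=2(p+2)\log n/n$. If $|\theta^Tx|\le t\|x\|$, then
$$|f(x)-f_0(x)|\le nt^2\|x\|^2+2t\|x\|\le2t^2f_0(x),$$
because $f_0(x)\ge2\sqrt n\,\|x\|$ and $t\ge1/\sqrt n$. In that case $f_0(x)$ is a valid answer for every $\eta\ge4t^2$.

Run the method on the answers $f_0$. Its requests are then independent of $\theta$, and each violates $|\theta^Tx|\le t\|x\|$ with probability at most $2e^{-nt^2/2}=2n^{-p-2}$. With probability $1-O(1/n)$ none does, and this run coincides with the actual run. The output then has $f(x)\ge\|x-\theta\|^2\ge1-t^2>3f^*$. Averaging over $\theta$ completes the proof. ∎

### 6.3. The optimal cost.

*Proof of Corollary 2.6.* The assumptions on $c$ give $c(\eta/t)\le t^2c(\eta)$ for $t\ge1$. By Theorem 2.4 with $\alpha=1/6$, the expected cost of MixedEllipsoid is
$$\sum_{i=0}^I\tilde O(n^24^{-i})\,c(2^{-i}\delta)\le\tilde O(n^2)\,c(\delta)=\tilde O\big(n^2c(n^{-1/2})\big).$$
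Stopping at six times this bound leaves a success probability of at least $2/3$. If every request is instead made with tolerance $\eta_I$, the answers remain valid, and the cost is $\tilde O(n^2c(1/n))$.

For the lower bounds, both claimed costs are at most $n^4$. We may therefore assume that the budget is at most $n^p$, so the method makes at most $n^p$ evaluations. The instances of Theorem 2.5 have $2f_\circ\le3f^*$. Part (a) forces a budget of at least
$$\frac{c_pn^2}{\log n}\;c\big(C_p\sqrt{\log n/n}\big)=\tilde\Omega\big(n^2c(n^{-1/2})\big).$$
If one fixed tolerance is used, part (b) forces it to be below $C_p\log n/n$. Part (a) then forces a budget of $\tilde\Omega(n^2c(1/n))$. ∎

## 7. Summary and Conclusions.

Under Assumption 2.2, and in the setting of Corollary 2.6, the cost of optimization with controllable relative error is that of about $n^2$ evaluations at tolerance $1/\sqrt n$. Evaluations at tolerance near $1/n$ cannot be avoided, but they can be made so rarely that they add only logarithmic factors. The allocation that achieves this does not depend on the cost function, and it requires no statistical model of the errors.

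Several questions remain. For costs $\eta^{-\gamma}$ with $\gamma>2$, Theorems 2.4 and 2.5 place the optimal cost between $n^{\max(2+\gamma/2,\gamma)}$ and $n^{1+\gamma}$, up to logarithms, and we have not determined the exponent. The oracle of §6.1 has memory, so Theorem 2.5(a) is not asserted for errors that are a fixed function of $(x,\eta)$. The upper bound in (2.1) is essential to our slab cuts, and we do not know whether the same allocation suffices for all convex functions. Finally, the constants and logarithmic factors in Theorem 2.4 are large, and we make no claim about practical performance. Testing randomized refinement inside a trust region code such as that of [2] would be a natural next step.
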